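# CHROMATIC BLINDSPOTS IN TOPOLOGICAL MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topological message passing updates features on the cells of a complex, and homology is often added to supply global information. We ask what this combination can determine when coefficient precision is unlimited and homology is recomputed on learned complexes at every layer. Let $R$ be a connective commutative ring spectrum with $\pi_0R=\mathbb Z$. We let order-$k$ refinement read all $R$-module homology theories, prime by prime, on every diagram of complexes that it can define. We prove that a fixed order can determine a homology theory whose coefficient groups are finite $p$-groups only if that theory is $R$-nilpotent, meaning a retract of a finite extension of $R$-modules.

Three consequences follow. No fixed order with adaptive integral and persistent homology decides whether the reduced K-group $\widetilde K^0$ vanishes. Probes of chromatic height $h$ determine the Morava K-theory $K(n)$ at some fixed order if and only if $n\le h$; otherwise the order must grow at least linearly with the dimension. Complex cobordism determines every $K(n)$, but it does not determine stable homotopy at any fixed order. The witnesses are triangulated skeleta of principal bundles for finite simplicial $p$-groups, twisted by maps of high Adams filtration.

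## 1 INTRODUCTION

Simplicial networks exchange messages along face incidences (Bodnar et al., 2021). They can miss homology (Eitan et al., 2025), and their higher-order versions are bounded by counting logic (Akbari et al., 2026). A standard response is to add a homological channel, often the persistent homology of a learned filtration (Horn et al., 2022; Verma et al., 2024). The resulting question is which topological invariants the two channels determine together.

Anonymous (2027) constructs *joint blindspots*: pairs that agree under order-$k$ refinement, over every field, and over $\mathbb Z/p^j$ for $j<s$. Homology over $\mathbb Z/p^s$ separates them. That work identifies coefficient depth as a resource that structural order cannot replace. Its homological channel is a fixed side input, and integer coefficients remove the blindspot.

Finite model theory supplies adaptive lower bounds. Linear algebra over all fields does not turn refinement into an isomorphism test (Lichter, 2023; Dawar et al., 2023). Neither does the integral cohomological test of Ó Conghaile (2022), as Gkantzounis (2026) shows. These results concern ordinary rings, and they separate a test from isomorphism. They do not say whether adaptive homology determines other homology theories, or what changes when those theories are supplied too.

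Our starting point is a reinterpretation of coefficient depth. The twist $p^{s-1}$ is a composite of $s-1$ maps, each zero in mod-$p$ homology. The length of such a factorization is an *Adams filtration*, and it makes sense for any coefficient ring. For example, the Adams self-map of a Moore space is zero in integral homology, while all its iterates are isomorphisms in K-theory. We show that a twist of Adams filtration $k$ can be hidden from order $k$, even when the observer uses homology adaptively. Our contributions are:

- *A limit on adaptive homological features for every coefficient ring.* Among theories with finite $p$-groups of coefficients, a fixed order with $R$-probes can determine only the $R$-nilpotent ones (Theorem 3).
- *Realization of prescribed stable homotopy types.* For a composite of $k$ $R$-null maps into a finite $p$-torsion spectrum, its cone and the cone of the zero map have indistinguishable triangulations, after suspension and addition of the same spheres (Theorem 4).
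- *An infinite hierarchy with an exact threshold.* Height $h$ determines $K(n)$ exactly when $n\le h$ (Corollary 5). Integer coefficients miss K-theory, and complex cobordism misses stable homotopy (Corollaries 6 and 7).

The construction is a higher-dimensional, nonabelian form of the twist of Cai et al. (1992). Signed families of local maps occur in Lichter's blurers and in Ó Conghaile's test. Podkorytov (2023; 2026) studies integer combinations of continuous maps that agree on small sets, and shows that suitable compositions increase the order of agreement. Our main step builds homotopy-coherent families over a ring spectrum, subject to a boundary condition. Appendix E gives the comparison in detail.

## 2 OBSERVATION MODEL

An input is a finite simplicial complex with compatible vertex orders on its simplices. The observer works with tuples of at most $k$ nonempty faces, where $k\ge2$. The *atomic type* of a tuple records dimensions, equalities and containments. For each containment it also records the vertex positions of the smaller face in the larger. Signed incidence is therefore visible. All lower bounds remain true if the orders are forgotten.

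**Coefficients.** A spectrum $E$ represents a homology theory $E_*$. A *coefficient ring* is a connective commutative ($E_\infty$) ring spectrum $R$ with $\pi_0R=\mathbb Z$. Examples are integral homology $H\mathbb Z$, complex cobordism $MU$ and the sphere $\mathbb S$. Any commutative ring spectrum $\Lambda$ has the *normalization*
$$R=\tau_{\ge0}\Lambda\times_{H\pi_0\Lambda}H\mathbb Z .$$
This is a coefficient ring whose modules include all $\Lambda$-modules, their connective covers, and all ordinary homology theories.

For a set or space $T$, write $R[T]=R\wedge\Sigma^\infty T_+$. Diagrams of modules are homotopy coherent. Their limits, colimits and fibres are taken in the homotopy sense.

Colours are shared between inputs. At round zero, the colour of a tuple is its atomic type.

**Definition 1 (Probe).** A round-$t$ probe over a tuple $u$ specifies a finite category $\mathcal J$, a length $r$ with $|u|+2r\le k$, and the following data.

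- Each object $i$ has a finite list of round-$t$ colours. The set $P(i)$ is the disjoint union, over this list, of the sets of $r$-tuples $v$ for which $uv$ has the listed colour.
- Each arrow $\alpha$, together with a pair of list positions, has a set of round-$t$ colours. The relation $P(\alpha)$ holds between $v$ and $v'$ when $uvv'$ has one of these colours.

The probe is *defined* at $u$ if the relations are functions and form a functor $P:\mathcal J\to\mathrm{Set}$.

**Definition 2 ($R$-refinement).** Tuples $u,u'$ of equal length have the same colour at round $t+1$ when three conditions hold.

1. Corresponding selections of entries, including the tuples themselves, have equal round-$t$ colours.
2. If $|u|<k$, their one-face extensions have the same multiset of round-$t$ colours.
3. Each round-$t$ probe is defined at both or at neither. When it is defined, the two diagrams of $R$-modules $R_{(\ell)}[P]$ are equivalent for every prime $\ell$.

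The observation $\mathsf{Obs}^R_k(X)$ is the sequence of colours of the empty tuple. Order $k$ *determines* an invariant if inputs with equal observations have equal values of that invariant.

**Observation contract.** Conditions 1 and 2 contain $k$-variable counting logic. Condition 3 covers diagrams of complexes: take $\mathcal J$ to be a diagram shape times the category of face operators. Realizing and tensoring with an $\ell$-local $R$-module gives the homology diagram in that theory, and cohomology follows by mapping into the module. Finitely generated groups are determined by their localizations.

The observer thus receives integral homology, homology diagrams over every $\mathbb Z/m$, and barcodes of every filtration computed from current colours. It may root these computations at tuples and use the results to choose later filtrations. A network with shared parameters whose states are functions of these colours has equal invariant outputs on inputs with equal observations. Individual cell identifiers and cell-basis alignments of homology are excluded. Diagrams are compared as diagrams of modules, without product structures.

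## 3 JOINT BLINDSPOTS AND THE SEPARATION THEOREM

### 3.1 Compatibility obligations

Adaptivity requires agreement for all probes on one pair. Generalized homology further requires the comparison maps to commute up to coherent homotopy. We divide the work as follows.

| | Requirement on the same pair | Proof |
|---|---|---|
| O1 | Local extensions of the twist form a coherent $R$-linear family. | A |
| O2 | The inputs are finite, and their chosen local isomorphisms form orbits of a $p$-group. | B.1–B.3 |
| O3 | The inputs have the prescribed stable homotopy types. | B.4 |
| O4 | Every probe has equivalent values at every prime and round. | C |

### 3.2 The separation theorem

A map of spectra $g$ is *$R$-null* if $R\wedge g$ is null as an $R$-module map. We use the same term for based maps of spaces. Let $\bar R$ be the fibre of $\mathbb S\to R$. A spectrum $E$ is *$R$-nilpotent* if $\bar R^{\wedge j}\wedge E\to E$ is null for some $j$. Equivalently, $E$ is a retract of a spectrum built from finitely many $R$-modules by cofibre sequences (Bousfield, 1979).

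**Theorem 3 (Adaptive blindspot).** *Let $R$ be a coefficient ring, $p$ a prime, and $E$ a spectrum whose homotopy groups are finite $p$-groups. Suppose that $E$ is not $R$-nilpotent. For every $k\ge2$ there are simply connected inputs $X,Y$ and an integer $m$ with*
$$\mathsf{Obs}^R_k(X)=\mathsf{Obs}^R_k(Y),\qquad |E_m(X)|>|E_m(Y)|.$$

The pair comes from a realization theorem.

**Theorem 4 (Realization).** *Let $R$ be a coefficient ring and $k\ge2$. Let $\theta$ be the composite of $R$-null maps $V_0\to V_1\to\dots\to V_k$ between finite spectra with cells in dimensions $0,\dots,d$. Suppose that $H_*(V_k;\mathbb Z)$ is a finite $p$-group. Put $c=d+4$ and $N=2d+7$. There are simply connected $N$-dimensional inputs $X,Y$ and an integer $b$ such that $\mathsf{Obs}^R_k(X)=\mathsf{Obs}^R_k(Y)$ and*
$$\Sigma^\infty X\simeq\Sigma^c(V_k\vee\Sigma V_0)\vee\bigvee_bS^N,\qquad \Sigma^\infty Y\simeq\Sigma^c\operatorname{Cone}(\theta)\vee\bigvee_bS^N .$$

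Fix $p$ and $h\ge0$. Let $L_h$ be localization at $K(0)\vee\dots\vee K(h)$, and let $R_h$ be the normalization of $L_h\mathbb S\times\mathbb S[1/p]$. Probes over $R_h$ see ordinary homology, every $L_h$-local theory, and every theory local at a prime other than $p$. They include real and complex K-theory when $h\ge1$.

**Corollary 5 (Exact height threshold).** *Let $n\ge1$. Some fixed order of $R_h$-refinement determines the groups $K(n)_*$ if and only if $n\le h$. When $n\le h$, order two suffices. When $n>h$, order $k$ fails on a pair of dimension at most $Ck$, where $C$ depends only on $p,h,n$.*

**Corollary 6 (Integer coefficients miss K-theory).** *For every prime $p$ and $k\ge2$ there are inputs with*
$$\mathsf{Obs}^{H\mathbb Z}_k(X)=\mathsf{Obs}^{H\mathbb Z}_k(Y),\qquad \widetilde K^0(X)\cong\mathbb Z/p,\qquad \widetilde K^0(Y)=0 .$$
*Their dimension is $4(p-1)k+9$ for odd $p$ and $16k+9$ for $p=2$.*

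**Corollary 7 (Cobordism misses stable homotopy).** *Order-two $MU$-refinement determines every Morava K-theory. For every prime $p$, no fixed order determines the mod-$p$ stable homotopy groups.*

## 4 CONSTRUCTION AND PROOF OVERVIEW

### 4.1 Local extensions

Let $W$ be a finite simplicial complex with ordered vertices. Write $W[S]$ for the subcomplex induced on a vertex set $S$. Let $A\subseteq W$ be an induced subcomplex, and let $\beta:A\to M$ be a map to a simplicial set. Put
$$F(S)=\{\text{maps }W[S]\to M\text{ that agree with }\beta\text{ on }W[S]\cap A\}.$$
Let $\mathcal A_j(W)$ be the family of vertex sets covered by at most $j$ simplices. An *$R$-extension of level $j$* is a class in
$$\pi_0\lim_{S\in\mathcal A_j(W)}R[F(S)]$$
whose value at $S=\emptyset$ is $1$. For $R=H\mathbb Z$, this is a consistent family of signed distributions on partial extensions of $\beta$.

**Proposition 8 (One null map gains one level).** *Suppose that $\beta$ has an $R$-extension of level $j-1$ and that $g:M\to M'$ is a based $R$-null map. There are a subdivision $(W',A')$ and an order-preserving simplicial approximation $\varphi:(W',A')\to(W,A)$ to the identity such that $g\beta\varphi:A'\to M'$ has an $R$-extension of level $j$.*

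The proof compares two scales. If two of $j$ fine simplices are close, the previous level already handles them. Otherwise their local data form a tensor product, and each factor can be passed through a contractible target.

### 4.2 Bundle realization

We realize $\theta$ by a map of spaces and let $W$ be the cone on its source. We replace the target, in a range of dimensions, by a simplicial group $G$ of finite $p$-groups. The input $X$ is a skeleton of the trivial $G$-bundle over $W/A$. The input $Y$ is a skeleton of the bundle twisted by $\theta$. Partial extensions of the twist give partial isomorphisms $Y\to X$. The following definition records what the transfer argument needs.

**Definition 9 ($R$-matching).** Let $\Omega$ be a finite set. Assign a *support* in $\Omega$ to every face of $X$ and $Y$, so that the faces supported in any $S\subseteq\Omega$ form subcomplexes $X_S,Y_S$. Let $\mathcal S_j$ consist of the subsets of unions of at most $j$ supports. An *$R$-matching of order $k$* consists of a finite $p$-group $\Gamma$ of support-preserving automorphisms of $X$ and the following data.

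- **(M1)** For each $S\in\mathcal S_{2k}$, a single $\Gamma$-orbit $\mathcal T_S$ of support-preserving isomorphisms $Y_S\to X_S$. These sets are closed under restriction.
- **(M2)** For each $w\in\Omega$, an element $\gamma_w\in\Gamma$ that moves exactly the faces whose support contains $w$.
- **(M3)** A class $\mu\in\pi_0\lim_{S\in\mathcal S_k}R[\mathcal T_S]$ whose components $\mu_S\in\mathbb Z[\mathcal T_S]$ have coefficient sum $1$.

### 4.3 Transfer to adaptive probes

**Proposition 10.** *An $R$-matching of order $k$ implies $\mathsf{Obs}^R_k(X)=\mathsf{Obs}^R_k(Y)$.*

At $p$, coefficient sum one forces invertibility, because the $p$-local group ring of a $p$-group is local. At other primes, averaging idempotents provide an invertible family.

**Roadmap.** Appendix A proves Proposition 8. Appendix B constructs the pair, its matching and its homotopy types. Appendix C proves Proposition 10, which completes Theorem 4. Appendix D derives Theorem 3 and the corollaries.

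### 4.4 A separating readout

The input itself, with its face operators, is a round-zero probe of order two. If $E$ is a $p$-local $R$-module, then $E\wedge X_+\simeq E\otimes_RR_{(p)}[X]$. Order two therefore determines $E_*$. In particular, one query at height $h+1$ separates a pair that order $k$ at height $h$ never separates.

## 5 A WORKED INSTANCE

Take $p=3$, $R=H\mathbb Z$, and the $k$th iterate of the Adams map $\Sigma^4\mathbb S/3\to\mathbb S/3$. Theorem 4 gives a pair of dimension $8k+9$.

*Table 1: The pair at $p=3$. All other reduced integral homology groups vanish.*

| | $H_{4k+5}$ | $H_{8k+6}$ | $H_{8k+9}$ | $\widetilde K^0$ | $K^1$ |
|---|---|---|---|---|---|
| $X$ | $\mathbb Z/3$ | $\mathbb Z/3$ | $\mathbb Z^b$ | $\mathbb Z/3$ | $\mathbb Z^b\oplus\mathbb Z/3$ |
| $Y$ | $\mathbb Z/3$ | $\mathbb Z/3$ | $\mathbb Z^b$ | $0$ | $\mathbb Z^b$ |

Every complex vector bundle on $Y$ is stably trivial, and some bundle on $X$ is not. On a uniform draw from this pair, any order-$k$ classifier with adaptive integral homology answers this question correctly with probability exactly $1/2$.

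## 6 CONCLUSION

Increasing coefficient depth leads to the integers, and an infinite strict hierarchy continues beyond them. At fixed structural order, neither network depth nor learned filtrations can replace a step in chromatic height.

The converse of Theorem 3 is proved here only for $R$-modules, which suffices for Corollary 5. We leave it open for general $R$-nilpotent theories. The witnesses have dimension growing with $k$, and we give no useful bound on their number of cells.

## REPRODUCIBILITY STATEMENT

No result depends on computation. Appendices A–D contain the proofs. They use standard simplicial and stable homotopy theory (May, 1967; Hatcher, 2002; Lurie, 2017). The deeper external results are needed only for the corollaries and are stated in Appendix D.2.

## REFERENCES

J. F. Adams. On the groups $J(X)$, IV. *Topology*, 5:21–71, 1966.

A. Akbari, A. H. Souza, and V. Garg. The logical expressiveness of topological neural networks. In *ICLR*, 2026.

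Anonymous. Coefficient-depth blindspots in topological message passing. Submitted to *ICLR*, 2027.

C. Bodnar, F. Frasca, Y. G. Wang, N. Otter, G. Montúfar, P. Liò, and M. Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. In *ICML*, 2021.

A. K. Bousfield. The localization of spectra with respect to homology. *Topology*, 18:257–281, 1979.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

A. Dawar, E. Grädel, and W. Pakusa. Approximations of isomorphism and logics with linear-algebraic operators. In *ICALP*, 2019.

A. Dawar, E. Grädel, and M. Lichter. Limitations of the invertible-map equivalences. *Journal of Logic and Computation*, 33:961–969, 2023.

Y. Eitan, Y. Gelberg, G. Bar-Shalom, F. Frasca, M. Bronstein, and H. Maron. Topological blindspots: Understanding and extending topological deep learning through the lens of expressivity. In *ICLR*, 2025.

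G. Ellis. Spaces with finitely many non-trivial homotopy groups all of which are finite. *Topology*, 36:501–504, 1997.

A. Gkantzounis. Cohomological $k$-equivalence does not capture graph isomorphism. arXiv:2611.26672, 2026.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

M. J. Hopkins and J. H. Smith. Nilpotence and stable homotopy theory II. *Annals of Mathematics*, 148:1–49, 1998.

M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck, and K. Borgwardt. Topological graph neural networks. In *ICLR*, 2022.

M. Hovey and J. H. Palmieri. The structure of the Bousfield lattice. *Contemporary Mathematics*, 239, 1999.

M. Land, A. Mathew, L. Meier, and G. Tamme. Purity in chromatically localized algebraic K-theory. *Journal of the AMS*, 37, 2024.

M. Lichter. Separating rank logic from polynomial time. *Journal of the ACM*, 70(2), 2023.

J. Lurie. *Higher Algebra*. 2017.

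J. P. May. *Simplicial Objects in Algebraic Topology*. Van Nostrand, 1967.

A. Ó Conghaile. Cohomology in constraint satisfaction and structure isomorphism. In *MFCS*, 2022.

S. S. Podkorytov. Homotopy similarity of maps. arXiv:2308.00859, 2023.

S. S. Podkorytov. Homotopy similarity of maps. Compositions. arXiv:2602.10306, 2026.

D. C. Ravenel. Localization with respect to certain periodic homology theories. *American Journal of Mathematics*, 106:351–414, 1984.

D. C. Ravenel. *Nilpotence and Periodicity in Stable Homotopy Theory*. Princeton University Press, 1992.

Y. Verma, A. H. Souza, and V. Garg. Topological neural networks go persistent, equivariant, and continuous. In *ICML*, 2024.

M. Weiss. Embeddings from the point of view of immersion theory, I. *Geometry & Topology*, 3:67–101, 1999.

## APPENDIX OVERVIEW

A **Local extensions.** Total fibres, factorization through a cone, and Proposition 8.

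B **Bundle realization.** Finite groups, the matching and the homotopy types.

C **Adaptive transfer.** Invertible families and Proposition 10.

D **Separating theories.** Theorem 3 and Corollaries 5–7.

E **Related work.** Inherited ideas and new steps.

## A LOCAL EXTENSIONS

### A.1 Total fibres

In this appendix, a *family* is a collection of subsets of a finite set that is closed under taking subsets. A diagram $L$ on a family has restriction maps $L(S)\to L(S')$ for $S'\subseteq S$. Its total fibre at $S$ is
$$\operatorname{tf}_SL=\operatorname{fib}\Big(L(S)\to\lim_{S'\subsetneq S}L(S')\Big).$$

**Lemma 11.**

1. *The limit over a union of two families is the pullback of their limits over the limit on their intersection.*
2. *If $\operatorname{tf}_SL$ is connective for all $S$ in a family $\mathcal E$, then restriction from $\mathcal E$ to any subfamily is surjective on $\pi_0\lim L$.*
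3. *Let $U_\bullet\to U_{-1}$ be an augmented simplicial $R$-module. The cube $\tau\mapsto U_{|\tau|-1}$ on subsets of $[m]=\{0,\dots,m\}$ has total fibre*
$$\Sigma^{-m}\operatorname{fib}\big(\operatorname{colim}_{\Delta^{\mathrm{op}}_{\le m}}U_\bullet\to U_{-1}\big).$$
*For $U_\bullet=R[M_\bullet]$, the colimit is $R[\operatorname{sk}_mM]$.*

*Proof.* Every chain of sets in the union lies in one of the two families. The nerve of the union is therefore the pushout of the two nerves, which gives (1).

For (2), add the missing sets in order of size. By (1), the restriction map associated with adding $S$ has fibre $\operatorname{tf}_SL$. It is therefore surjective on $\pi_0$.

For (3), the total fibre of an $(m+1)$-cube is the $(m+1)$-fold desuspension of its total cofibre. The colimit over nonempty subsets of $[m]$ equals the colimit over $\Delta_{\le m}^{\mathrm{op}}$ by cofinality (Lurie, 2017, Lemma 1.2.4.17). For a simplicial set, the latter colimit is its $m$-skeleton. ∎

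We also use the following observation. Suppose that a diagram on a poset of sets vanishes outside an upward-closed subposet $\mathcal U$. It is then the right Kan extension of its restriction to $\mathcal U$, because a set outside $\mathcal U$ has no subset in $\mathcal U$. Its limit, and all maps into it, can be computed on $\mathcal U$.

### A.2 Factorization through a cone

**Lemma 12.** *Let $g:M\to M'$ be an $R$-null map of based simplicial sets, and let $CM$ be the reduced cone. As a map of simplicial $R$-modules augmented over $R$, the map $R[M_\bullet]\to R[M'_\bullet]$ extends over $R[CM_\bullet]$.*

*Proof.* Split off the base point and write $\widetilde R[-]$ for the reduced modules. Let $U_\bullet$ be the fibre of the map from $\widetilde R[M'_\bullet]$ to the constant simplicial module on its realization $R\wedge M'$.

Since $g$ is $R$-null, the map from $\widetilde R[M_\bullet]$ to this constant module extends over $\widetilde R[CM_\bullet]$. The obstruction to lifting the extension, relative to $M$, lies in $\pi_{-1}$ of
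$$\operatorname{Map}\big(\widetilde R[(CM/M)_\bullet],U_\bullet\big).$$

Filter $CM/M$ by skeleta. By Lemma 11(3), with $U_{-1}=0$, the $m$th layer of the resulting tower is a product of copies of
$$\Sigma^{-m}\operatorname{fib}(R\wedge\operatorname{sk}_mM'\to R\wedge M').$$
This spectrum is connective, since $R$ is connective and $M'/\operatorname{sk}_mM'$ has cells only above dimension $m$. The tower thus consists of connective spectra and maps that are surjective on $\pi_0$. Its limit is connective by the Milnor sequence, so the obstruction vanishes. ∎

### A.3 Change of scale

**Lemma 13.** *For every $r\ge1$, there are an iterated barycentric subdivision $W'$ of $W$, a vertex order on $W'$, and an order-preserving simplicial approximation $\varphi:W'\to W$ to the identity with the following property. If a vertex $w$ lies within $r$ edges of a vertex $v$, then $\varphi(w)$ belongs to the smallest simplex of $W$ containing $v$.*

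*Proof.* Let $\varphi(w)$ be a vertex with largest barycentric coordinate at $w$. That coordinate is at least $1/(\dim W+1)$. For sufficiently small mesh it remains positive at $v$. This proves the stated property and shows that $\varphi$ is a simplicial approximation. Order the new vertices by their images, breaking ties arbitrarily. ∎

### A.4 Proof of Proposition 8

**Two families.** Apply Lemma 13 with $r=2$. The subdivision $A'$ of $A$ is an induced subcomplex. So is $B=\varphi^{-1}(A)$, and $B$ contains every simplex that has a vertex in $A'$. For a vertex set $S$ of $W'$, define
$$F_1(S)=\{W'[S]\to M\text{ agreeing with }\beta\varphi\text{ on }W'[S]\cap B\},$$
$$F_2(S)=\{W'[S]\to M'\text{ agreeing with }g\beta\varphi\text{ on }W'[S]\cap A'\}.$$
Composition with $g$ gives a natural map $F_1\to F_2$.

Let $\mathcal D=\{S:\varphi(S)\in\mathcal A_{j-1}(W)\}$. Pulling back the given extension along $\varphi$ yields a class
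$$x\in\pi_0\lim_{\mathcal D}R[F_1]$$
with value $1$ at $\emptyset$.

Let $\mathcal E$ be the family of sets $S$ for which $W'[S]$ is a disjoint union of at most $j$ simplices. We have
$$\mathcal A_j(W')\subseteq\mathcal D\cup\mathcal E. \tag{1}$$
Indeed, suppose that $j$ simplices cover $S$. If two of them meet or are joined by an edge, their vertices lie within two edges of one vertex. Their union then maps into one simplex of $W$, so $S\in\mathcal D$. Otherwise $S\in\mathcal E$.

By (1) and Lemma 11(1), it suffices to extend the restriction of $gx$ from $\mathcal D\cap\mathcal E$ to $\mathcal E$.

**Tensor products on $\mathcal E$.** Let $L$ be a diagram on the simplices of $W'$, including the empty simplex, with $L(\emptyset)=R$. If $S\in\mathcal E$ has components $\sigma_1,\dots,\sigma_s$, put
$$L^\otimes(S)=L(\sigma_1)\otimes_R\dots\otimes_RL(\sigma_s).$$
A subset of $S$ meets each $\sigma_i$ in one face, possibly empty. Restriction is therefore defined factor by factor. The symmetric monoidal structure on $R$-modules makes $L^\otimes$ a diagram on $\mathcal E$, functorially in $L$. Commutativity of $R$ is used here because the components are unordered.

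The cube below $S$ is the external tensor product of the cubes below its components. Hence
$$\operatorname{tf}_SL^\otimes\simeq\operatorname{tf}_{\sigma_1}L\otimes_R\dots\otimes_R\operatorname{tf}_{\sigma_s}L. \tag{2}$$

Let $L_i$ be the restriction of $R[F_i]$ to simplices. Maps on a disjoint union are chosen independently on the components. Thus $R[F_i]\simeq L_i^\otimes$ on $\mathcal E$, compatibly with $g$.

**An intermediate diagram.** Write $CM_\sigma$ for the set of maps from the simplex $\sigma$ to $CM$, and likewise for $M'$. Define
$$Q(\sigma)=R[CM_\sigma]\times_{R[CM_{\sigma\cap B}]}R,$$
where the map from $R$ selects $\beta\varphi|_{\sigma\cap B}$. Then $Q(\emptyset)=R$, and the inclusion $M\subseteq CM$ gives a map $L_1\to Q$.

All total fibres of $Q$ are connective. For a nonempty simplex $\sigma\subseteq B$, the cube below $\sigma$ is constant, so its total fibre vanishes. Suppose instead that $\sigma$ has a vertex outside $B$. The cubes $R$ and $\tau\mapsto R[CM_{\tau\cap B}]$ are constant in the direction of that vertex. With $m=\dim\sigma$, Lemma 11(3) gives
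$$\operatorname{tf}_\sigma Q\simeq\Sigma^{-m}\operatorname{fib}\big(R[\operatorname{sk}_mCM]\to R\big).$$
This is connective because the $m$-skeleton of a contractible complex is $(m-1)$-connected.

**The boundary condition.** Lemma 12 supplies the bottom map in a commutative square
$$\begin{array}{ccc}L_1&\longrightarrow&L_2\\ \downarrow&&\downarrow\\ Q&\longrightarrow&R[M'_{(-)}].\end{array}$$
Let $\mathcal U$ be the upward-closed set of simplices that have a vertex in $A'$. These simplices lie in $B$, so the left map is an equivalence on $\mathcal U$. Outside $\mathcal U$, the definition of $F_2$ imposes no condition, so the right map is an equivalence there.

The cofibre of the left map thus vanishes on $\mathcal U$, while the fibre of the right map is a right Kan extension from $\mathcal U$. The mapping spectrum from the first to the second is zero. The square therefore has a diagonal filler, and $L_1\to L_2$ factors through $Q$.

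**Conclusion.** On $\mathcal E$, the map $R[F_1]\to R[F_2]$ factors through $Q^\otimes$. By (2), all total fibres of $Q^\otimes$ are connective. Lemma 11(2) extends the image of $x$ in $Q^\otimes$ from $\mathcal D\cap\mathcal E$ to $\mathcal E$. Its image in $R[F_2]$ is the required extension of $gx$. ∎

## B BUNDLE REALIZATION

### B.1 Finite simplicial $p$-groups

The following is the $p$-group form of a theorem of Ellis (1997). We include a proof. The symbol $\overline W$ denotes the classifying complex of a simplicial group.

**Lemma 14.** *Let $T$ be a simply connected space with finitely many nonzero homotopy groups, all finite $p$-groups. Then $T\simeq\overline WG$ for a simplicial group $G$ whose terms are finite $p$-groups.*

*Proof.* Induct on the product of the orders of the homotopy groups. The trivial case is immediate. Otherwise, a refined Postnikov tower presents $T$ as the fibre of a map $\overline WH\to\overline WK$. Here $H$ is given by induction, and $K$ is the standard model of $K(\mathbb Z/p,m)$ by finite $\mathbb F_p$-vector spaces, with $m\ge2$.

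Let $F$ be the Kan loop group of $\overline WH$. Its terms are free of finite rank. The counit $F\to H$ is a surjective weak equivalence, so its kernel $J$ is contractible and termwise free of finite rank. Put $J'=[J,J]J^p$. Free groups have no homology above degree one, so the spectral sequence of the termwise classifying spaces gives
$$\pi_i(J/J')\cong H_{i+1}(\overline WJ;\mathbb F_p)=0 .$$
Thus $F/J'\to H$ is a weak equivalence, and the terms of $F/J'$ are finite $p$-groups.

The homomorphism $F\to K$ adjoint to the given map kills $J'$. Pull back $F/J'\to K$ along the standard surjection onto $K$ from a contractible, termwise finite simplicial $\mathbb F_p$-vector space. The result is the required $G$. ∎

### B.2 The pair

Assume the hypotheses of Theorem 4. By the Freudenthal theorem, the $c$-fold suspended sequence is realized by based maps
$$M_0\to M_1\to\dots\to M_k$$
of $(c-1)$-connected finite complexes of dimension at most $c+d$. Let $\vartheta$ be their composite.

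The homotopy groups of $\Sigma M_k$ are finite $p$-groups by Serre's theorem. Apply Lemma 14 to its $(N+1)$st Postnikov section, obtaining $G'$. Let $G''$ be the contractible simplicial group whose $m$-simplices are the functions $[m]\to\mathbb Z/p$. Put $G=G'\times G''$. The suspension map $M_k\to\Omega\Sigma M_k$ is $(2c-1)$-connected, and $2c-1=N$. It gives an $N$-connected map $\rho:\operatorname{Sing}M_k\to G$.

Choose a finite ordered simplicial complex with a weak equivalence to $\operatorname{Sing}M_0$, and include this complex in its cone. An extension of level zero always exists. Apply Proposition 8 $k$ times and compose with $\rho$. We obtain a subdivided cone $(W^*,A^*)$ and a map $\beta^*:A^*\to G$ representing $\rho\vartheta$, with an $R$-extension of level $k$.

Apply Lemma 13 once more, with $r=8k$, to obtain $\varphi:(W,A)\to(W^*,A^*)$. Put $\beta=\beta^*\varphi|_A$. For $\alpha\in\{1,\beta\}$, form the simplicial set
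$$Z_\alpha=\big(G\sqcup(W\times G)\big)\big/\big((a,y)\sim\alpha(a)y\ \text{ for }a\in A\big).$$
It is a principal $G$-bundle over $W/A$. For both choices of $\alpha$, its $m$-simplices form the finite set
$$G_m\sqcup\big((W_m\setminus A_m)\times G_m\big).$$

Forget degeneracies, which preserves the homotopy type of the realization, and retain dimensions at most $N$. This gives a finite $\Delta$-complex. Its second barycentric subdivision is a simplicial complex, with the vertices of each simplex ordered by dimension. Let $X$ be this complex for $\alpha=1$, and let $Y$ be the one for $\alpha=\beta$.

### B.3 The matching

Let $\Omega$ be the set of vertices of $W$ outside $A$. Cells from $G$ have empty support. The support of a cell $(\sigma,y)$ is the set of vertices of $\sigma$ in $\Omega$. Each face of the subdivision inherits the support of the cell that contains its interior.

Let $\Gamma$ be the group of maps $W\to G$ that equal $1$ on $A$ and are homotopic to $1$ relative to $A$. It is a subgroup of a finite product of finite $p$-groups. It acts on $X$ by $(\sigma,y)\mapsto(\sigma,\gamma(\sigma)y)$, fixing the cells from $G$.

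**Property (M2).** For $w\in\Omega$, the indicator function of $w$ defines a map $\gamma_w:W\to G''$. It lies in $\Gamma$ because $G''$ is a contractible Kan complex. It moves precisely the cells whose support contains $w$.

**Property (M1).** For $S\in\mathcal S_{2k}$, let $S^+$ consist of $S$ and its neighbours in $A$. Put $W_S=W[S^+]\cup A$. This is the subcomplex induced on $S$ and the vertices of $A$. Any map $f:W_S\to G$ extending $\beta$ gives an isomorphism $Y_S\to X_S$, by the identity on $G$ and the formula
$$(\sigma,y)\longmapsto(\sigma,f(\sigma)y). \tag{3}$$

If $j\le2k$ simplices cover $S$, then $S^+$ is a union of at most $j$ connected sets, each of edge-diameter at most three. So $W[S^+]$ has at most $j$ components, each of diameter at most $8k$. By Lemma 13, the image of each component $C$ spans a simplex $\tau_C$ of $W^*$.

Call $f$ *standard* if on each component it equals $y_C\varphi$, where $y_C:\tau_C\to G$ agrees with $\beta^*$ on $\tau_C\cap A^*$. This intersection is a face or is empty, and $G$ is a connected Kan complex. Hence such maps $y_C$ exist, and any two are homotopic relative to the intersection. Standard maps therefore exist and lie in one homotopy class relative to $A$. Their restrictions to smaller sets $S$ are standard.

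Let $\mathcal T_S$ consist of the isomorphisms (3) from this homotopy class. The class is preserved by $\Gamma$. If $f,f'$ belong to it, then $f'f^{-1}$ is homotopic to $1$ relative to $A$. By homotopy extension it extends to an element of $\Gamma$. Thus $\mathcal T_S$ is one orbit.

**Property (M3).** The assignment $S\mapsto\varphi(S^+)$ is a monotone map $\mathcal S_k\to\mathcal A_k(W^*)$. A partial extension of $\beta^*$ on $W^*[\varphi(S^+)]$ pulls back to $W[S^+]$ and extends by $\beta$ to a standard map. This operation is natural in $S$. It sends the level-$k$ extension of $\beta^*$ to the required class $\mu$.

### B.4 Homotopy types

The space $|Z_\beta|$ is simply connected, since its base and fibre are. It contains $G\cup_\beta(W\times\{1\})$, the mapping cone of $\rho\vartheta$. The quotient is $(W/A)\wedge G$, which is $2c$-connected. Since $\rho$ is $N$-connected, we obtain an $N$-connected map
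$$C:=\operatorname{Cone}(\vartheta)\to|Z_\beta|.$$

The complex $C$ is simply connected and has dimension at most $N-2$. Cellular approximation gives a map $C\to Y$. It is an isomorphism on homotopy and homology below degree $N$. The relative Hurewicz theorem gives
$$\pi_N(Y,C)\cong H_N(Y,C)\cong H_N(Y),$$
which is a free group of some rank $b$. The map $\pi_N(Y)\to\pi_N(Y,C)$ is onto because $\pi_{N-1}(C)\to\pi_{N-1}(Y)$ is injective. Represent a basis by maps of spheres. Whitehead's theorem yields
$$Y\simeq C\vee\bigvee_bS^N .$$

The same argument for the constant map gives $X\simeq M_k\vee\Sigma M_0\vee\bigvee_{b'}S^N$. The inputs have equal cell counts, and the two cones have equal Euler characteristic. Hence $b=b'$. Together with B.3 and Proposition 10, this proves Theorem 4. ∎

## C ADAPTIVE TRANSFER

Fix an $R$-matching of order $k$. By (M1), all restriction maps between the sets $\mathcal T_S$ are surjective.

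### C.1 Invertible families

Fix $S_0\in\mathcal S_k$ and $f_0\in\mathcal T_{S_0}$. For $S\in\mathcal S_{2k}$ containing $S_0$, let $\mathcal T'_S\subseteq\mathcal T_S$ be the set of extensions of $f_0$. Let $\Gamma_S$ be the pointwise stabilizer of $X_S$, and put $\Gamma_0=\Gamma_{S_0}$. The subgroup $\Gamma_S$ is normal, and $\Gamma_0/\Gamma_S$ acts simply transitively on $\mathcal T'_S$. Put $\mathcal P=\{S\in\mathcal S_k:S\supseteq S_0\}$.

**Lemma 15.** *For every prime $\ell$ there is a class $\nu\in\pi_0\lim_{\mathcal P}R_{(\ell)}[\mathcal T'_S]$ whose components have the form $\nu_S=a_Sf_S$, with $f_S\in\mathcal T'_S$ and $a_S$ a unit of $\mathbb Z_{(\ell)}[\Gamma_0/\Gamma_S]$.*

*Proof.* **The case $\ell=p$.** For each $s\in\mathcal T_{S_0}$ choose $\gamma(s)\in\Gamma$ with $\gamma(s)s=f_0$. The maps
$$\mathcal T_S\to\mathcal T'_S,\qquad f\mapsto\gamma(f|_{S_0})f,$$
are natural in $S\in\mathcal P$. Let $\nu$ be the image of $\mu$. Its components have coefficient sum one. The group ring of a finite $p$-group over $\mathbb Z_{(p)}$ is local, with maximal ideal generated by $p$ and the augmentation ideal. An element of coefficient sum one is therefore a unit.

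**The case $\ell\ne p$.** Let $e_S\in\mathbb Z_{(\ell)}[\Gamma_0]$ be the average over $\Gamma_S$. These are central idempotents. Let $e$ range over the atoms of the Boolean algebra that they generate.

The group $\Gamma_0$ acts on the diagram $D(S)=R_{(\ell)}[\mathcal T'_S]$. Splitting the idempotents by mapping telescopes gives $D\simeq\bigoplus_eeD$. The module $eD(S)$ vanishes unless $ee_S=e$, and this condition on $S$ is upward closed. When it holds, $\pi_0eD(S)$ is free of rank one over $e\mathbb Z_{(\ell)}[\Gamma_0]$, generated by $ef$ for any $f\in\mathcal T'_S$. Restriction between two such sets is an equivalence.

Let $\mathcal P_e=\{S\in\mathcal P:ee_S=e\}$. If it is nonempty, choose $S_e\in\mathcal P_e$. Since $S\cup S_e\in\mathcal S_{2k}$, we have natural equivalences
$$eD(S)\ \xleftarrow{\ \simeq\ }\ eD(S\cup S_e)\ \xrightarrow{\ \simeq\ }\ eD(S_e)\qquad(S\in\mathcal P_e).$$
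Thus $eD$ is constant on $\mathcal P_e$. A generator at $S_e$ gives a class in $\pi_0\lim_{\mathcal P_e}eD=\pi_0\lim_{\mathcal P}eD$ that is a generator at every $S\in\mathcal P_e$.

Let $\nu$ be the sum of these classes. Each $\nu_S$ generates $\mathbb Z_{(\ell)}[\mathcal T'_S]$ as a module over $\mathbb Z_{(\ell)}[\Gamma_0/\Gamma_S]$, so it has the stated form. ∎

### C.2 Proof of Proposition 10

The support of a tuple is the union of the supports of its entries. Call a tuple $u$ in $Y$ *matched* with $u'$ in $X$ if $u'=fu$ for some $f\in\mathcal T_{\operatorname{supp}u}$. We prove by induction on the round that matched tuples have equal colours. The empty tuples are matched, so this proves the proposition.

Isomorphisms of subcomplexes preserve atomic types, which settles round zero. Assume the claim at round $t$. The round-$t$ colours of $X$ are then $\Gamma$-invariant, since $u'$ and $\gamma u'$ are matched with a common tuple. Fix $u'=f_0u$, put $S_0=\operatorname{supp}u$, and use the notation of C.1.

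**Selections and counts.** Corresponding selections of entries are matched. For condition 2, partition the possible new faces by their support $T$. Extend $f_0$ to an element of $\mathcal T_{S_0\cup T}$. It bijects the faces of support $T$ and produces matched extensions. The multisets of colours therefore agree.

**Probes are defined simultaneously.** Fix a probe, with sets and relations $P^Y$ at $u$ and $P^X$ at $u'$. For an element $z$, let $S(z)\in\mathcal P$ be the union of $S_0$ and the support of its tuple.

Every $f\in\mathcal T'_{S(z)}$ sends $z\in P^Y(i)$ into $P^X(i)$, and every element of $P^X(i)$ arises in this way. Partition the possible successors of $z$ by support and extend $f$ as above. This shows that $z$ and $fz$ have equally many successors under each relation. The relations are therefore functions on both sides or fail to be so on both sides.

Suppose that they are functions. If $z'=P^X(\alpha)z$, then
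$$S(z')\subseteq S(z). \tag{4}$$
Otherwise choose $w\in S(z')\setminus S(z)$. By (M2), $\gamma_w$ fixes $u'$ and $z$ and moves $z'$. Invariance of colours would give $z$ two successors. The same inclusion holds in $Y$, by transport along an element of $\mathcal T'_{S(z)\cup S(z')}$.

For $S\in\mathcal P$, let $P_S$ consist of the elements with $S(z)\subseteq S$. By (4), it is closed under all the functions. Each $f\in\mathcal T'_S$ gives bijections $P_S^Y\to P_S^X$ that commute with them. The functor identities thus hold on one side exactly when they hold on the other.

**Probe values are equivalent.** Suppose that the probe is defined, and put $\Lambda=R_{(\ell)}$. For each $z$, the poset of sets $S\in\mathcal P$ with $z\in P_S^Y$ has the least element $S(z)$. Hence $P^Y$ is the homotopy colimit of the subdiagrams $P^Y_S$.

The functions $\mathcal T'_S\to\operatorname{Hom}(P^Y_S,P^X)$ commute strictly with restriction. Extending linearly and taking limits gives
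$$\lim_{\mathcal P}\Lambda[\mathcal T'_S]\longrightarrow\lim_{\mathcal P}\operatorname{Map}\big(\Lambda[P^Y_S],\Lambda[P^X]\big)\simeq\operatorname{Map}\big(\Lambda[P^Y],\Lambda[P^X]\big).$$
Here $\operatorname{Map}$ is the module of maps of $\mathcal J$-diagrams. Let $\Phi$ be the image of the class $\nu$ from Lemma 15.

At each object of $\mathcal J$, the map $\Phi$ is a map of finite free $\Lambda$-modules. Its matrix over $\pi_0\Lambda=\mathbb Z_{(\ell)}$ is block diagonal according to $S(z)$. The block for $S$ is $a_Sf_S$, a bijection followed by the action of a unit. Every block is invertible, so $\Phi$ is an equivalence of diagrams. This verifies condition 3 and completes the induction. ∎

## D SEPARATING THEORIES

### D.1 Proof of Theorem 3

By hypothesis, $\bar R^{\wedge k}\wedge E\to E$ is not null. A spectrum with finite homotopy groups is its own double Brown–Comenetz dual, so maps into it are detected on finite spectra. Choose a finite spectrum $F$ and a map $F\to\bar R^{\wedge k}\wedge E$ whose composite to $E$ is nonzero.

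Let $F^\vee$ be the Spanier–Whitehead dual. We have obtained a nonzero class in $E_0(F^\vee)$ that lifts to $E_0(\bar R^{\wedge k}\wedge F^\vee)$. Choose $p^s$ annihilating the finite group $E_0(F^\vee)$, and put $V_k=F^\vee/p^s$. The class remains nonzero in $E_0(V_k)$, and $H_*(V_k;\mathbb Z)$ is a finite $p$-group.

Its lift is carried by a finite spectrum $V_0\to\bar R^{\wedge k}\wedge V_k$. By compactness, this map factors through $\bar R\wedge V_1$ for some finite $V_1\to\bar R^{\wedge(k-1)}\wedge V_k$. Repeating the step gives maps
$$V_{i-1}\to\bar R\wedge V_i\to V_i\qquad(1\le i\le k).$$
They are $R$-null because $\bar R\to\mathbb S\to R$ is null. Their composite $\theta$ is nonzero on $E_0$. The long exact sequence of its cone gives
$$|E_0\operatorname{Cone}(\theta)|=|\operatorname{coker}E_0\theta|\,|\ker E_{-1}\theta|<|E_0V_k|\,|E_{-1}V_0|=|E_0(V_k\vee\Sigma V_0)|.$$

Suspend until all cells have nonnegative dimension, and apply Theorem 4. The common spheres and the base point multiply both orders by the same finite factor. ∎

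### D.2 Proofs of the corollaries

We use the following published results at the prime $p$.

- **(F1)** The localization $L_h$ is smashing (Ravenel, 1992, Theorem 7.5.6). In particular, $K(n)$ is an $L_h\mathbb S$-module for $n\le h$, and $K(n)\wedge L_h\mathbb S=0$ for $n>h$. Also $K(n)\wedge H\mathbb Z=0$ for $n\ge1$ (Ravenel, 1984).
- **(F2)** For $n\ge1$, there are a finite $p$-torsion spectrum $V$ of type $n$ and a $v_n$-self-map $v:\Sigma^qV\to V$ with $q>0$. Thus $K(n)_*V\ne0$ and $K(n)_*v$ is invertible (Hopkins & Smith, 1998).
- **(F3)** A ring spectrum is $K(n)$-acyclic if and only if it is acyclic for the telescope $v^{-1}V$ (Land et al., 2024, Lemma 2.3).
- **(F4)** There is a K-theory equivalence $\Sigma^q\mathbb S/p\to\mathbb S/p$, with $q=2p-2$ for odd $p$ and $q=8$ for $p=2$ (Adams, 1966).
- **(F5)** The $p$-primary Brown–Comenetz dual $I$ of the sphere satisfies $MU\wedge I=0$ (Ravenel, 1984; Hovey & Palmieri, 1999).

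If $R\wedge E=0$, then every map $\bar R^{\wedge j}\wedge E\to E$ is an equivalence. A nonzero $R$-acyclic spectrum is therefore never $R$-nilpotent.

*Proof of Corollary 5.* For $n\le h$, apply (F1) and Section 4.4.

Let $n>h$. The map $R_h\to L_h\mathbb S\times\mathbb S[1/p]$ has bounded-above fibre. Such a spectrum is a colimit of finite extensions of Eilenberg–Mac Lane spectra, so it is $K(n)$-acyclic. It follows from (F1) that $K(n)\wedge R_h=0$. Theorem 3 now gives failure at every order.

For the dimension bound, (F3) gives $R_h\wedge v^{-1}V=0$. By compactness of $V$, some power of $v$ is $R_h$-null. Replace $v$ by that power, and suspend $V$ so that its cells lie in dimensions $0,\dots,d_0$. Apply Theorem 4 to $\theta=v^k$, with $d=kq+d_0$. The cone of $\theta$ is $K(n)$-acyclic, while $V$ is not. The two inputs therefore have different $K(n)$-homology, and their dimension is $2kq+2d_0+7$. ∎

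*Proof of Corollary 6.* The map in (F4) is $H\mathbb Z$-null for degree reasons. Apply Theorem 4 to its $k$th iterate, with $d=kq+1$. Then $N=2kq+9$ is odd, so the added spheres contribute nothing to $\widetilde K^0$. The cone is K-acyclic, which gives $\widetilde K^0(Y)=0$. The two Moore summands of $X$ differ by the odd shift $kq+1$. Exactly one contributes to $\widetilde K^0$, and it contributes $\mathbb Z/p$. ∎

*Proof of Corollary 7.* Each $K(n)$ is an $MU$-module, so Section 4.4 gives the first assertion. If $\mathbb S/p$ were $MU$-nilpotent, then $I\wedge\mathbb S/p$ would be too. The latter spectrum is $MU$-acyclic by (F5). It is nonzero because $\pi_0I=\mathbb Z/p^\infty$ has $p$-torsion. Hence $\mathbb S/p$ is not $MU$-nilpotent. Its homotopy groups are finite $p$-groups, so Theorem 3 applies. ∎

## E RELATED WORK

*Table 2: Closest earlier results and their relation to this paper.*

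| Source | Earlier result or idea | Step taken here |
|---|---|---|
| Anonymous (2027) | Two-dimensional pairs agree under counting and shallow coefficients, and integral homology separates them. | Homology is adaptive and has unlimited precision. The hierarchy continues through all chromatic heights, in growing dimension. |
| Lichter (2023); Dawar et al. (2023) | A highly divisible twist over $\mathbb Z/2^i$ defeats iterated linear algebra over all fields. | Adams filtration replaces divisibility, and the observer works over a ring spectrum. |
| Dawar et al. (2019) | Semisimplicity limits linear algebra at primes coprime to the symmetry group. | Lemma 15 gives a coherent version for nonabelian $p$-groups. |
| Ó Conghaile (2022); Gkantzounis (2026) | Compatible integer families of local isomorphisms define a test, which a construction using two primes defeats. | The families are homotopy coherent and use one prescribed prime. The missed invariant is a prescribed homology theory. |
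| Podkorytov (2023; 2026) | Integer combinations of maps define similarity, whose order increases under suitable compositions. | Proposition 8 needs only $R$-nullity and produces coherent local extensions with boundary conditions. |
| Weiss (1999) | Functors are approximated on unions of small balls, one configuration size at a time. | The same organizing idea is applied to discrete sets of maps through subdivision. |
| Ellis (1997) | Spaces with finite total homotopy have finite simplicial group models. | These models make the twisted bundles into finite inputs. |
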